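# A Universal Confounding Bias in Conditional Autoregressive Regression Tuned by Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic conditional autoregressive (CAR) model with a nugget is a standard adjustment for unmeasured spatial confounding. Its variance parameters are usually learned from the outcome. We show that in the plane the resulting intervals for a treatment effect are asymptotically invalid, and we find the exact error. For a continuously differentiable confounder $u$ and propensity surface $e$, the $t$-statistic from restricted maximum likelihood converges to $\mathcal N(\delta,1)$, where

$$\delta=\frac{\int\nabla e\cdot\nabla u}{\big(4\pi v\int|\nabla u|^2\big)^{1/2}}$$

and $v$ is the average variance of treatment given location. The shift does not depend on the strength of the confounder, the noise level, or the neighborhood graph. It is the same on grids, on Voronoi maps, and on $k$-nearest-neighbor graphs with $k$ fixed and large. Bayesian credible intervals inherit it. The cause is the use of the outcome for tuning: if the variance ratio is fixed at the design stage, the implied weights give valid intervals. One extra fit also restores valid and efficient inference.

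## 1 Introduction

### 1.1 Interval estimates in spatial observational studies

Studies in environmental health compare treated and untreated places that also differ in unrecorded ways. A common response is the model of Besag, York and Mollié (1991). The analyst joins neighboring sites in a graph, adds an intrinsic CAR term and an independent error to the regression, estimates the two variances, and reports an interval for the treatment coefficient.

Conclusions can turn on a fraction of a standard error. In the Superfund study of Woodward, Dominici and Zubizarreta (2025), the estimated effect of remediation on the percentage of small vulnerable newborns is $-0.42$ under a CAR model and $-0.60$ under spatial weighting. Only the second interval excludes zero. Consistency is therefore not enough: the confounding bias must be small relative to the standard error.

### 1.2 Conditional autoregression and spatial confounding

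Whether a spatial error term adjusts for confounding has long been debated (Hodges and Reich, 2010; Paciorek, 2010). Gilbert, Ogburn and Datta (2025) proved consistency of generalized least squares (GLS) with a fixed Gaussian process covariance, and saw poor coverage in simulations. Datta and Stein (2025) characterized when a slope between Gaussian fields is estimable. Huang (2026) gave consistency conditions for intrinsic CAR models on regular grids, and noted that models with estimated covariance parameters and nuggets fall outside those theorems.

Woodward et al. (2025) showed that GLS is a balancing-weights estimator in which the ratio of the two variances sets the tolerance for spatial imbalance. They left two problems open. The first is an asymptotic theory for models such as CAR, whose adjacencies change as sites are added. The second is the effect of choosing the variance ratio from the outcome.

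The closest classical result is due to Rice (1986): in a partial spline model, smoothing at the rate best for prediction can leave a bias larger than the standard error. Speckman (1988) and Dupont, Wood and Augustin (2022) avoid this by also smoothing the treatment. Castillo and Rousseau (2015) showed that adaptive priors can bias posteriors for functionals. These results do not settle our question, because likelihood tuning tends to undersmooth smooth functions (Wahba, 1985), and undersmoothing reduces the bias.

### 1.3 Contribution and outline

We answer both problems for the planar CAR model with a smooth confounder.

First, we derive the limit law of the $t$-statistic after restricted maximum likelihood (REML). The likelihood selects exactly the rate of smoothing at which bias and standard error have the same order, and their ratio converges to the constant $\delta$ above.

Second, we show that the law is universal. An irregular graph of fixed mean degree affects the fit through an effective conductivity, which is generally not known in closed form. Likelihood tuning cancels it.

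Third, we obtain the corresponding Bayesian limit, and show that the bias persists on maps with no stationary structure.

Fourth, we prove that design-stage tuning gives valid inference, and that a simple extrapolation repairs the likelihood-tuned fit.

Section 2 describes the model and Section 3 the assumptions. Section 4 states the limit law and Section 5 the remedies. Sections 6 and 7 discuss practice and limitations. All proofs are in the Supplementary Materials.

## 2 The CAR model and its implied weights

Let $G_n$ be a connected graph on $N$ distinct sites $s_1,\dots,s_N$ in $D=[0,1]^2$. Its Laplacian $L$ is the degree matrix minus the adjacency matrix, with eigenvalues $0=\mu_0<\mu_1\le\dots\le\mu_{N-1}$. Site $i$ has an outcome $Y_i$, a binary treatment $Z_i$ and covariates $X_i$. Let $W$ be the $N\times q$ matrix with rows $W_i=(Z_i,X_i^\top)$.

The working model is

$$Y=\tau Z+X\beta+\phi+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),$$

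where $\phi$ has improper density proportional to $\rho^{-(N-1)}\exp\{-\phi^\top L\phi/(2\rho^2)\}$ and absorbs the intercept. Put

$$t=\rho^2/\sigma^2,\qquad P_t=L(L+tI)^{-1},\qquad H_t=I-P_t,$$

with $P_0$ the centering matrix. The GLS estimator is

$$\hat\tau(t)=l^\top Y,\qquad l=P_tW(W^\top P_tW)^{-1}(1,0,\dots,0)^\top .$$

The implied weights of Woodward et al. (2025) are $w_i=(2Z_i-1)l_i$.

Let $\mathrm{RSS}(t)=\min_\theta(Y-W\theta)^\top P_t(Y-W\theta)$, $\nu=N-1-q$ and $\hat\sigma^2(t)=\mathrm{RSS}(t)/\nu$. The REML estimate $\hat t$ is a global minimizer over $[0,\infty]$ of

$$\ell(t)=\nu\log\mathrm{RSS}(t)+\sum_{k\ge1}\log(1+t/\mu_k)+\log\det(W^\top P_tW),$$

extended to $t=\infty$ by continuity. The usual standard error and $t$-statistic are

$$\widehat{\mathrm{se}}^{\,2}=\hat\sigma^2(\hat t)\,[(W^\top P_{\hat t}W)^{-1}]_{11},\qquad T_n=\frac{\hat\tau(\hat t)-\tau}{\widehat{\mathrm{se}}}.$$

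## 3 Confounders, sites and graphs

The graphs may be random and need not be nested. Throughout, $n^{-1}$ times the counting measure of the sites converges weakly in probability to a continuous positive probability density $p$ on $D$. In particular $N/n\to1$.

**Assumption 3.1 (Smooth spatial confounding).** The outcomes satisfy

$$Y_i=\tau Z_i+\beta^\top X_i+u(s_i)+\epsilon_i,$$

where $u\in C^1(D)$ is not constant. The $\epsilon_i$ are i.i.d., centered and sub-Gaussian, have variance $\sigma_0^2>0$, and are independent of $(G_n,W)$. Given $G_n$, the $W_i$ are independent and uniformly bounded, with mean $\bar W(s_i)$ and covariance $\Gamma(s_i)$. Here $\bar W$ is $C^1$, $\Gamma$ is continuous, and $\bar\Gamma=\int_D\Gamma p$ is positive definite.

This setting favors the model: the effect is constant, the errors are homoscedastic, and the confounder is smooth. With $\alpha=\bar\Gamma_{XX}^{-1}\bar\Gamma_{XZ}$, define

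$$e(s)=\mathbb E(Z_i-\alpha^\top X_i\mid s_i=s),\qquad v=\bar\Gamma_{ZZ}-\bar\Gamma_{ZX}\alpha .$$

Without covariates, $e$ is the propensity score and $v=\int e(1-e)p$.

**Assumption 3.2 (Regular map).** For each $y\in D$ there are a connected subgraph $T(y)$ of $G_n$ and a random variable $K(y)\ge1$ such that:

1. $T(y)$ contains the nearest site to every point of $D$ within $3/\sqrt n$ of $y$, and all neighbors of those sites;
2. $T(y)$ has at most $K(y)$ sites, all within $K(y)/\sqrt n$ of $y$;
3. $\sup_{n,y}\mathbb EK(y)^j<\infty$ for every $j$.

Thus edges are short and nearby sites are joined by short paths. The next assumption says that small windows of the map look alike once they are rescaled to the same density. The *part* of a graph in a square consists of the sites in the square and the edges incident to them.

**Assumption 3.3 (Local stationarity).** There is a connected random graph $\mathcal G$ in $\mathbb R^2$ with the following properties.

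1. It is stationary and ergodic under translations, has one site per unit area on average, and is invariant in law under a quarter turn. Also $\mathbb E\sum_{s\in[0,1)^2}\sum_{s'\sim s}(1+|s'-s|^2)<\infty$.
2. Let $Q_n$ be axis-parallel squares whose centers $y_n$ tend to an interior point of $D$ and whose sides are asymptotic to $Mn^{-1/4}$, for any $M>0$. Center the part of $G_n$ in $Q_n$ and magnify it by $\{np(y_n)\}^{1/2}$. Its law is contiguous with respect to the law of the part of $\mathcal G$ in the magnified square.

Contiguity means that events of vanishing probability for $\mathcal G$ have vanishing probability for $G_n$.

**Proposition 3.1 (Examples).** *Assumptions 3.2 and 3.3 hold for:*

*(a) the $\sqrt n\times\sqrt n$ grid with a uniform random offset, under rook or queen adjacency;*

*(b) i.i.d. sites with a positive Lipschitz density $p$, joined when their Voronoi cells in $D$ share a border;*

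*(c) the largest component of the graph that joins each such site to its $k$ nearest neighbors, for every fixed $k\ge k_0(p)$.*

In (c), $n$ is the sample size times the limiting fraction of sites in that component.

## 4 A universal bias law

### 4.1 The limit of the $t$-statistic

Write $\langle f,g\rangle_\nabla=\int_D\nabla f\cdot\nabla g\,ds$ and $\|f\|_\nabla^2=\langle f,f\rangle_\nabla$.

**Theorem 4.1 (Universal shift).** *Under Assumptions 3.1–3.3,*

$$T_n\xrightarrow{d}\mathcal N(\delta,1),\qquad \delta=\frac{\langle e,u\rangle_\nabla}{\sqrt{4\pi v}\,\|u\|_\nabla}.$$

*Moreover, in probability, $n\,\widehat{\mathrm{se}}^{\,2}\to\sigma_0^2/v$ and*

$$\sqrt n\,\hat t\to x_*=\sqrt{4\pi}\,a\,\|u\|_\nabla/\sigma_0,$$

*where $a\in(0,\infty)$ depends only on the law of $\mathcal G$.*

The interval $\hat\tau(\hat t)\pm z\,\widehat{\mathrm{se}}$ therefore has limiting coverage $\mathbb P\{|\mathcal N(\delta,1)|\le z\}$. This is below the nominal level unless $\langle e,u\rangle_\nabla=0$.

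Multiplying $u$ by a positive constant leaves $\delta$ unchanged. When the confounder is weaker, the likelihood relaxes the balance tolerance in exact proportion. The density of sites enters only through the averaged covariance $\bar\Gamma$, and the graph does not enter at all.

### 4.2 Why the graph cancels

The constant $a$ is the effective conductivity of $\mathcal G$. It governs two different limits. Let $\mathsf N(\mu)$ be the number of eigenvalues of $L$ in $(0,\mu]$, and identify a function on $D$ with its vector of values at the sites.

**Proposition 4.2 (Energy and eigenvalue count).** *Under Assumptions 3.2 and 3.3 there is $a\in(0,\infty)$, depending only on the law of $\mathcal G$, such that for all $x>0$ and $f,g\in C^1(D)$, in probability,*

$$\text{(i)}\quad\frac{f^\top P_{x/\sqrt n}\,g}{\sqrt n}\to\frac ax\langle f,g\rangle_\nabla,\qquad\qquad\text{(ii)}\quad\frac{\mathsf N(x/\sqrt n)}{\sqrt n}\to\frac{x}{4\pi a}.$$

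The proof uses the classical correctors and dual fluxes of stochastic homogenization (Jikov, Kozlov and Oleinik, 1994; see Faggionato, 2023, for point processes). For the unit-distance Poisson graph, Armstrong and Venkatraman (2023) give much sharper eigenvalue estimates. The version here allows a varying density and needs no mixing rate.

We show that, up to an additive constant, $\ell(x/\sqrt n)/\sqrt n$ converges to

$$\Psi(x)=\frac{a\|u\|_\nabla^2}{\sigma_0^2\,x}+\frac{x}{4\pi a}.\tag{1}$$

The first term is the cost of confounder left in the residuals. The second is the cost of the spatial modes admitted. The bias at $t=x/\sqrt n$, in standard errors, tends to $a\langle e,u\rangle_\nabla/(x\sigma_0\sqrt v)$. Both expressions depend on $x$ and $a$ only through $x/a$, so minimizing (1) eliminates $a$.

### 4.3 Bayesian fits

Give $(\tau,\beta)$ a flat prior.

**Proposition 4.3 (Credible intervals).** *Let Assumptions 3.1–3.3 hold.*

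*(a) Suppose $(\sigma^2,t)$ has a proper prior whose density is at least $ct^C$ for small $t$ and for $\sigma^2$ near $\sigma_0^2$, where $c,C>0$. Then the total variation distance between the posterior of $\tau$ and $\mathcal N(\hat\tau(\hat t),\widehat{\mathrm{se}}^{\,2})$ tends to zero in probability. Equal-tailed credible intervals have the same limiting coverage as the REML intervals.*

*(b) Suppose instead that $\rho^2$ is inverse gamma with scale $b_0$, and that $\sigma^2$ is independent with a continuous positive prior density. Then the limiting coverage is obtained by replacing $\delta$ with*

$$\langle e,u\rangle_\nabla\big/\big\{4\pi v(\|u\|_\nabla^2+2b_0/a)\big\}^{1/2}.$$

Part (a) covers half-Cauchy and exponential priors on $\rho$. Part (b) shows that the traditional gamma prior on the spatial precision never loses its influence on coverage.

### 4.4 Maps without stationarity

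Administrative maps need not satisfy Assumption 3.3. Without it we lose the exact constant, but the bias remains.

**Proposition 4.4 (General regular maps).** *Under Assumptions 3.1 and 3.2, $\sqrt n\,\hat t$ and its reciprocal are $O_P(1)$, and*

$$T_n=S_n+\delta_n+o_P(1),\qquad S_n\xrightarrow{d}\mathcal N(0,1),\qquad\delta_n=\frac{e^\top P_{\hat t}\,u}{\sigma_0\sqrt{nv}}=O_P(1).$$

*If $u=c_0+c_1e$ with $c_1>0$, then $\delta_n>0$ and $1/\delta_n=O_P(1)$. In that case no subsequence of $T_n$ converges to $\mathcal N(0,1)$.*

## 5 Restoring valid inference

**Theorem 5.1 (Design-stage tuning and extrapolation).** *Let Assumptions 3.1 and 3.2 hold.*

*(a) Let $t_n$ be nonrandom and bounded, with $\sqrt n\,t_n\to\infty$, and let $w$ be the implied weights at $t_n$. Then*

$$\frac{\hat\tau(t_n)-\tau}{\hat\sigma(\hat t)\,(\sum_iw_i^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*If also $t_n\to0$, then $n\sum_iw_i^2\to1/v$ in probability.*

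*(b) If Assumption 3.3 also holds, then*

$$\frac{2\hat\tau(2\hat t)-\hat\tau(\hat t)-\tau}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{2\{\hat\tau(\hat t)-\hat\tau(2\hat t)\}}{\widehat{\mathrm{se}}}\xrightarrow{P}\delta .$$

Part (a) includes any fixed ratio, such as the value $10$ used by Woodward et al. (2025). Part (b) is Richardson extrapolation, applied to a bias proportional to $1/t$. The variance $\sigma_0^2/v$ is that of Robinson's (1988) estimator, which is semiparametrically efficient under Gaussian errors. Removing the bias therefore costs nothing to first order.

## 6 Practical considerations

First, the worst case can be assessed without outcomes. By the Cauchy–Schwarz inequality,

$$\sup_u|\delta|=\|e\|_\nabla/\sqrt{4\pi v},$$

and the supremum is attained when $u$ is an affine function of $e$. For example, take uniform sites, no covariates, and $e(s)=0.5+0.3\cos(2\pi js^{(1)})$, where $s^{(1)}$ is the first coordinate. If $u$ is any positive multiple of $e$, the limits are as follows.

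| Cycles across the region, $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Shift $\delta$ | 0.83 | 1.66 | 2.49 | 3.32 |
| Coverage of a 95% interval | 87% | 62% | 30% | 9% |

Second, changing the neighborhood definition does not test for this bias. By (C.5) below, two graphs on the same sites that both satisfy our assumptions give REML estimates differing by $o_P(n^{-1/2})$. Refitting with the variance ratio doubled does reveal the bias, by Theorem 5.1(b).

## 7 Discussion

CAR regression in the plane removes smooth confounding at the rate $n^{-1/2}$. When it is tuned by likelihood, what remains is a fixed number of standard errors, given by one formula across a wide class of graphs. Keeping the outcome out of the choice of weights, as Theorem 5.1(a) does, removes that remainder.

The results have limits. The convergence is for fixed $u$ and is not uniform as $u$ approaches a constant. We give no finite-sample error bound. For nearest-neighbor graphs we verify the assumptions only for large fixed $k$. At the value $k=5$ used in the Superfund study, as far as we know, even the existence of a giant component rests on simulation (Häggström and Meester, 1996). Heterogeneous effects, count outcomes and cluster random effects are not treated here.

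---

# Supplementary Materials

Constants $c,C>0$ do not depend on $n$. "With high probability" means with probability tending to one. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\zeta>0$ we have $|A|\le n^\zeta B$ with high probability. Put $\mathcal E(f)=f^\top Lf$, the sum of $(f_i-f_j)^2$ over edges. Diagonalizing $L$ gives

$$t\,f^\top P_tf=\min_g\{\mathcal E(g)+t\|g-f\|^2\}\le\mathcal E(f).\tag{A.1}$$

## A Spectral estimates for regular maps

This section uses only Assumption 3.2.

For an integer $m\le\sqrt n$, divide $D$ into $m^2$ equal *$m$-squares*. Let $\Pi_m$ be the orthogonal projection onto vectors that are constant on each of them. Quarter the $m$-squares repeatedly until their side lies in $(1/(2\sqrt n),1/\sqrt n]$, and call the results *cells*. For a cell $z$, let $K_z$ and $T_z$ be $K$ and $T$ at its center.

There are at most $4n$ cells, so $\max_zK_z\prec1$ and $\mathbb EN\le Cn$. Hence the largest degree $\Delta$ satisfies $\Delta\prec1$, and the longest edge is $\prec n^{-1/2}$.

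For an $m$-square $Q$, let $\Xi_Q$ be $m^2$ times the sum of squared lengths of the edges with an endpoint in $Q$. It is at most $C$ times the average of $K_z^4$ over $Q$, so its moments are bounded. Taking $m=1$ shows that $\mathcal E(f)=O_P(1)$ for Lipschitz $f$.

The next lemma adapts the partition method of Birman and Solomyak (1967).

**Lemma A.1.** *For $\lambda\ge n/m^2$ there is a random orthogonal projection $\Pi\succeq\Pi_m$ such that*

$$\|(I-\Pi)f\|^2\le C\lambda\,\mathcal E(f)\ \text{ for all }f,\qquad\mathbb E\operatorname{rank}(\Pi-\Pi_m)\le Cm^2\Big(\frac n{m^2\lambda}\Big)^3 .$$

*Proof.* Let $o_z$ be the oscillation of $f$ on $T_z$. Since $T_z$ is connected, $o_z^2$ is at most $K_z$ times the energy of $f$ on $T_z$. An edge at $s_i$ can belong to $T_z$ only if $K_z\ge\max(1,\sqrt n\,|s_i-y_z|)$, where $y_z$ is the center of $z$. The sum of $K_z^{-3}$ over such cells is at most $C$. Therefore

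$$\mathcal D(D)\le C\mathcal E(f),\qquad\text{where }\mathcal D(Q)=\sum_{z\subset Q}o_z^2K_z^{-4}.$$

Let $Q$ be a square made of cells, and put $\mathcal K(Q)=\sum_{z\subset Q}K_z^8$. Let $\bar f(z)$ be the value of $f$ at the site nearest $y_z$. It differs by at most $o_z$ from $\bar f$ on adjacent cells, and from $f$ at the sites in $z$.

Apply the scale-invariant planar Sobolev–Poincaré inequality $\min_c\|F-c\|_4\le C\|\nabla F\|_{4/3}$ to the piecewise linear interpolation of $\bar f$. With Hölder's inequality, this gives a constant $c_Q$ with

$$\Big(\sum_{z\subset Q}|\bar f(z)-c_Q|^4\Big)^{1/2}\le C\Big(\sum_{z\subset Q}o_z^{4/3}\Big)^{3/2}\le C\,\mathcal D(Q)\,\mathcal K(Q)^{1/2}.$$

A cell holds at most $K_z$ sites, so by Cauchy–Schwarz,

$$\sum_{s_i\in Q}(f_i-c_Q)^2\le2\sum_{z\subset Q}K_z\{(\bar f(z)-c_Q)^2+o_z^2\}\le C\,\mathcal K(Q)\,\mathcal D(Q).\tag{A.2}$$

Starting from the $m$-squares, quarter every square with $\mathcal K(Q)>\lambda$. If a single cell exceeds $\lambda$, split it into its individual sites. Let $\Pi$ project onto vectors constant on the final pieces. Summing (A.2) proves the first claim.

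A square of $b\times b$ cells has $\mathbb P\{\mathcal K(Q)>\lambda\}\le C(b^2/\lambda)^3$. There are at most $4n/b^2$ such squares in the subdivision, and $b$ runs over powers of two with $b^2\le4n/m^2$. The expected number of quarterings is thus at most $Cn^3/(m^4\lambda^3)$. Split cells add at most $\sum_z\mathbb E[K_z;K_z^8>\lambda]\le Cn/\lambda^3$ pieces in expectation. ∎

We record three consequences:

$$\mathbb E\,\mathsf N(\mu)\le C(1+n\mu),\qquad1/\mu_1=O_P(n),\qquad\mathbb E\operatorname{tr}H_t\le C\{1+nt\log(2/t)\}\quad(t\le1).\tag{A.3}$$

For the first, take $\lambda=1/(2C\mu)$ and $m=\lceil\sqrt{n/\lambda}\,\rceil$. Vectors in the kernel of $\Pi$ have $\mathcal E(f)\ge2\mu\|f\|^2$, so $\mathsf N(\mu)\le\operatorname{rank}\Pi$. If $\lambda<4$, use $\mathbb EN\le Cn$ instead. The second is (A.2) with $Q=D$. The third follows from $\operatorname{tr}H_t=1+\int_0^\infty\mathsf N(\mu)\,t(\mu+t)^{-2}d\mu$ and $\mathsf N\le N$.

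## B Proof of Proposition 4.2

### B.1 The problem in one window

Let $S=[-\frac12,\frac12]^2$. For $R,\kappa>0$ and a function $\varphi$ on $S$, consider

$$\sum_{\text{edges }\{s,s'\}\subset RS}\{g(s')-g(s)\}^2+\frac{\kappa}{R^2}\sum_{s\in RS}\{g(s)-\varphi(s/R)\}^2 .$$

Let $\Phi^-(\varphi)$ be its minimum over $g$. Let $\Phi^+(\varphi)$ be its minimum subject to $g(s)=\varphi(s/R)$ at every site that has a neighbor outside $RS$.

**Lemma B.1.** *There is $a\in[0,\infty)$, depending only on the law of $\mathcal G$, with the following property. Let $\varphi$, $F$ and the vector field $V$ be smooth, with $F-\varphi$ and $V$ compactly supported inside $S$. Then on $\mathcal G$, as $R\to\infty$,*

$$\Phi^+(\varphi)\le\int_S\{a|\nabla F|^2+\kappa(F-\varphi)^2\}+o_P(1),$$

$$\Phi^-(\varphi)\ge\int_S\Big\{2a\nabla\varphi\cdot V-a|V|^2-\frac{a^2}\kappa(\operatorname{div}V)^2\Big\}-o_P(1).$$

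*Proof.* **Currents.** Call a function of a site or edge of $\mathcal G$ *stationary* if it commutes with translations of the graph. For a stationary site function $\psi$, put $\mathbb M\psi=\mathbb E\sum_{s\in[0,1)^2}\psi(s)$. If $\mathbb M|\psi|<\infty$ and $\chi$ is Riemann integrable, the ergodic theorem gives

$$R^{-2}\sum_{s\in RS}\chi(s/R)\psi(s)\to\mathbb M\psi\int_S\chi\quad\text{in probability.}\tag{B.1}$$

By the second moment condition, the longest edge incident to $RS$ has length $o_P(R)$.

Stationary antisymmetric edge functions of finite norm, called *flows*, form a Hilbert space under $\langle I,I'\rangle=\frac12\mathbb M\sum_{s'\sim s}I(s,s')I'(s,s')$. Put $\nabla\psi(s,s')=\psi(s')-\psi(s)$ and $\operatorname{div}I(s)=\sum_{s'\sim s}I(s,s')$. Stationarity gives $\langle\nabla\psi,I\rangle=-\mathbb M(\psi\operatorname{div}I)$ for bounded $\psi$.

Let $b_k(s,s')$ be the $k$th coordinate of $s'-s$. Let $J_k$ be its projection onto the orthogonal complement of the gradients of bounded stationary functions. Then $\operatorname{div}J_k=0$. The symmetric matrix $\langle J_k,J_l\rangle=\langle J_k,b_l\rangle$ commutes with a quarter turn. It is therefore a multiple of the identity, and we call the multiple $a$.

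**Upper bound.** Take bounded stationary $\psi_1,\psi_2$ and a smooth cutoff $0\le\chi\le1$ supported inside $S$. The function

$$g(s)=F(s/R)+R^{-1}\sum_k(\chi\,\partial_kF)(s/R)\,\psi_k(s)$$

satisfies the constraint with high probability. Its increment along an edge is

$$R^{-1}\Big[\sum_k\partial_kF(s/R)\{b_k+\chi(s/R)\nabla\psi_k\}(s,s')+o_P(1)|s'-s|\Big],$$

uniformly over edges. By (B.1), its cost is at most

$$\int_S\Big\|\sum_k\partial_kF\,(b_k+\chi\nabla\psi_k)\Big\|^2+\kappa\int_S(F-\varphi)^2+o_P(1).$$

Let $\chi\uparrow1$, and then let $b_k+\nabla\psi_k\to J_k$.

**Lower bound.** Let $g$ attain $\Phi^-$. Truncation shows that $|g|\le\sup|\varphi|$. Comparison with $\varphi$ shows that $g$ has energy $O_P(1)$.

We first claim that if $\mathbb M|\psi|<\infty$, $\mathbb M\psi=0$, and $\chi$ is smooth and supported inside $S$, then

$$R^{-2}\sum_sg(s)\chi(s/R)\psi(s)=o_P(1).\tag{B.2}$$

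If $\psi=\operatorname{div}I$ for a flow $I$, summation by parts and Cauchy–Schwarz bound the left side by $R^{-2}O_P(1)O_P(R)$.

Such divergences are dense among the mean-zero functions in $L^1(\mathbb M)$, by the Hahn–Banach theorem. Indeed, a bounded stationary function that annihilates them has zero gradient. It is constant on the connected graph, and so is nonrandom by ergodicity. Since $g$ is bounded, (B.1) controls the approximation error, and (B.2) follows.

Now define

$$j(s,s')=\frac1{2R}\sum_k\{V_k(s/R)+V_k(s'/R)\}J_k(s,s').$$

With high probability $j$ vanishes on edges not contained in $RS$. By (B.1), $\sum_{\text{edges}}j^2\to a\int|V|^2$. Because $\operatorname{div}J_k=0$,

$$R^2\operatorname{div}j(s)=\sum_{k,l}\partial_lV_k(s/R)A_{kl}(s)+o_P(1)\sum_k\sum_{s'\sim s}|s'-s|\,|J_k(s,s')|,$$

where $A_{kl}(s)=\frac12\sum_{s'\sim s}(J_kb_l)(s,s')$ has $\mathbb MA_{kl}=a1_{k=l}$. Applying (B.2) to $A_{kl}-a1_{k=l}$ gives

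$$\sum_{\text{edges}}(\nabla g)^2\ge-2\sum_sg\operatorname{div}j-\sum_{\text{edges}}j^2=-\frac{2a}{R^2}\sum_sg(s)\operatorname{div}V(s/R)-a\int|V|^2-o_P(1).$$

Pointwise,

$$\kappa(g-\varphi)^2-2ag\operatorname{div}V\ge-2a\varphi\operatorname{div}V-a^2(\operatorname{div}V)^2/\kappa .$$

Sum this inequality, apply (B.1), and integrate by parts. ∎

**Transfer to $G_n$.** Let $t=x/\sqrt n$, and let $Q_n$ be as in Assumption 3.3, with $y_n\to y$. The magnified square has side $R$ with $tR^2\to\kappa=xM^2p(y)$. Replacing $\kappa$ by $tR^2$ changes $\Phi^\pm$ by a factor tending to one. Both quantities depend only on the part of the graph in the square. By contiguity, Lemma B.1 holds for $G_n$ in $Q_n$ with penalty $t$. So does (B.1) with $\psi=1$.

### B.2 Proof of (i)

By polarization, take $g=f$. Fix $M$ and let $m=\lfloor n^{1/4}/M\rfloor$. For an $m$-square $Q$ with center $y_Q$, put $\varphi_Q(\cdot)=m\{f(y_Q+\cdot/m)-f(y_Q)\}$.

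In (A.1), dropping the edges between squares gives a lower bound. Gluing the constrained minimizers gives an upper bound. Thus

$$m^{-2}\sum_Q\Phi_Q^-(\varphi_Q)\le t\,f^\top P_tf\le m^{-2}\sum_Q\Phi^+_Q(\varphi_Q)+o_P(1).\tag{B.3}$$

The error is the energy of $f$ on the edges between squares. There are $O_\prec(m\sqrt n)$ of them, and each contributes $O_\prec(1/n)$.

Each $(\Phi_Q^\pm)^{1/2}$ is a seminorm in $\varphi$, bounded by $\mathrm{Lip}(\varphi)\,\Xi_Q^{1/2}$. The summands in (B.3) are therefore uniformly integrable. For the square containing a fixed interior point $y$, we may also replace $\varphi_Q$ by the linear function $\varphi$ with gradient $\nabla f(y)$.

Apply Lemma B.1 with $F=\varphi$ and $V=\chi\nabla f(y)$, for a cutoff $\chi$. Up to $o_P(1)$, both $\Phi^\pm_Q$ lie between

$$a|\nabla f(y)|^2\int_S\Big\{2\chi-\chi^2-\frac{a|\nabla\chi|^2}{xM^2p(y)}\Big\}\qquad\text{and}\qquad a|\nabla f(y)|^2 .$$

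The sums in (B.3) are integrals over $y$. By uniform integrability and dominated convergence, the integrated errors tend to zero in mean. Letting $M\to\infty$ and then $\chi\uparrow1$ gives $t\,f^\top P_tf\to a\|f\|_\nabla^2$. ∎

### B.3 Proof of (ii), and positivity of $a$

**Local spectral measures.** Let $y_n\to y$, an interior point, and write $p=p(y)$. For $\varphi\in C_c^\infty(\mathbb R^2)$, let $\varphi_n$ have entries $\varphi(n^{1/4}(s_i-y_n))$. Then $\|\varphi_n\|^2/\sqrt n\to p\int\varphi^2$.

For large $M$, with high probability, $t\varphi_n^\top P_t\varphi_n$ lies between $\Phi^-$ and $\Phi^+$ for the window of side $Mn^{-1/4}$ centered at $y_n$. After rescaling, the two bounds of Lemma B.1 apply to it with $\kappa=xp$ and any $F,V\in C_c^\infty(\mathbb R^2)$.

Let $F_*$ be the Schwartz solution of $a\operatorname{div}\nabla F_*=xp(F_*-\varphi)$. Integration by parts shows that the two bounds coincide at $F=F_*$, $V=\nabla F_*$. Their common value is

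$$\frac{1}{4\pi^2}\int\frac{xp\,a|\omega|^2}{xp+a|\omega|^2}\,|\hat\varphi(\omega)|^2d\omega,$$

where $\hat\varphi(\omega)=\int\varphi(s)\exp(-i\omega\cdot s)\,ds$. Cutting off $F_*$ and $\nabla F_*$ shows that $t\varphi_n^\top P_t\varphi_n$ converges to this value. Hence

$$n^{-1/2}\,\varphi_n^\top h(\sqrt nL)\,\varphi_n\to\frac p{4\pi^2}\int h(a|\omega|^2/p)\,|\hat\varphi(\omega)|^2d\omega\tag{B.4}$$

in probability for $h(\lambda)=1/(\lambda+x)$ and every $x>0$. These functions span a dense subspace of $C_0[0,\infty)$, so (B.4) holds for every $h$ in that space. By approximation in mean square, it also holds for indicators of centered squares whose rescaled sides converge.

**From local measures to the trace.** Fix a continuous $h$ with $0\le h\le1_{[0,x_0]}$ and a small $\zeta>0$. Let $m=\lfloor n^{1/4}/\zeta\rfloor$. The trace of $\Pi_mh(\sqrt nL)$ is the sum, over nonempty $m$-squares, of the numbers $1_Q^\top h(\sqrt nL)1_Q/\|1_Q\|^2\in[0,1]$. By (B.4) and bounded convergence,

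$$n^{-1/2}\operatorname{tr}\{\Pi_mh(\sqrt nL)\}\to\frac1{4\pi^2}\int_D\int h\big(a|\omega|^2/p(y)\big)\,|\hat1_S(\zeta\omega)|^2d\omega\,dy.\tag{B.5}$$

By (A.3), the left side has expectation bounded independently of $\zeta$. If $a=0$, the right side would be $h(0)/\zeta^2$. Taking $h(0)=1$ and $\zeta$ small shows that $a>0$.

As $\zeta\to0$, the right side of (B.5) tends to

$$\int_D\frac{p(y)}{4\pi a}\,dy\int_0^\infty h=\frac1{4\pi a}\int_0^\infty h .$$

Finally, apply Lemma A.1 with $\lambda=\zeta\sqrt n$ to each eigenvector with eigenvalue at most $x_0/\sqrt n$. This gives

$$0\le\operatorname{tr}\{(I-\Pi_m)h(\sqrt nL)\}\le\operatorname{rank}(\Pi-\Pi_m)+C\zeta x_0\,\mathsf N(x_0/\sqrt n).$$

The right side has expectation at most $C\zeta\sqrt n$, with $C$ independent of $\zeta$. Hence $n^{-1/2}\operatorname{tr}h(\sqrt nL)\to(4\pi a)^{-1}\int h$. Approximating $1_{[0,x]}$ from above and below proves (ii). ∎

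## C The restricted likelihood

This section uses Assumptions 3.1 and 3.2 unless stated otherwise.

We need two concentration bounds. For a fixed vector $b$, a fixed matrix $A$ and $r\ge1$,

$$\mathbb P(|b^\top\epsilon|>r\|b\|)\le2\exp(-cr^2),\qquad\mathbb P(|\epsilon^\top A\epsilon-\sigma_0^2\operatorname{tr}A|>r\|A\|_F)\le2\exp(-cr).\tag{C.1}$$

These are the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). Given $G_n$, the first also holds for each column of $\eta=W-\bar W$.

### C.1 The complexity term

For $k\ge1$ put $d_k=\mu_k/(\mu_k+t)$, and let $\bar d$ be their mean. Define

$$r_k=d_k/\bar d,\qquad\tilde P_t=P_t/\bar d,\qquad\Omega(t)=-\sum_{k\ge1}\log r_k .$$

These extend continuously to $t=\infty$. The function $\Omega$ is nondecreasing, because $t\,\Omega'(t)=\sum_k(d_k-\bar d)^2/\bar d$.

Each $\mu_k$ is at most $2\Delta$, and connectedness makes their mean at least $2$. Thus $d_k\le2\Delta/(2\Delta+t)$ and $\bar d\ge2/(2\Delta+t)$. Also $r_k\ge\mu_1/(2\Delta)$. So with high probability $n^{-2}\le r_k\le\Delta$ for all $k$ and $t$. Since the $r_k$ have mean one,

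$$\frac{\|\tilde P_t-P_0\|_F^2}{2\Delta}\le\sum_k(r_k-1-\log r_k)=\Omega(t)\le2N\log n.\tag{C.2}$$

For $t=x/\sqrt n$, (A.3) gives $1-\bar d=O_P(n^{-1/2}\log n)$. Expanding $\log\bar d$ yields

$$\begin{aligned}\Omega(t)&=\sum_{k\ge1}\Big\{\log\Big(1+\frac t{\mu_k}\Big)-\frac t{t+\mu_k}\Big\}+O_P(\log^2n)\\&=\int_{\mu_1}^\infty\frac{\mathsf N(\mu)\,t^2}{\mu(\mu+t)^2}\,d\mu+O_P(\log^2n).\end{aligned}\tag{C.3}$$

By (A.3), this is $O_P(\sqrt n)$. On the event $\mu_1\ge n^{-2}$, the part of the integral outside $[t/M,Mt]$ has expectation at most $C(\log n+nt/M)$.

Under Assumption 3.3, Proposition 4.2(ii) holds locally uniformly in $x$, by monotonicity. Since $\int_0^\infty t^2(\mu+t)^{-2}d\mu=t$, we then obtain

$$\Omega(x/\sqrt n)/\sqrt n\to x/(4\pi a)\quad\text{in probability.}\tag{C.4}$$

### C.2 Two expansions

Define

$$B(t)=\min_\theta(u-W\theta)^\top\tilde P_t(u-W\theta),\qquad\Lambda(t)=n\log\Big\{1+\frac{B(t)}{n\sigma_0^2}\Big\}+\Omega(t).$$

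**Lemma C.1.** *With $c_n=\nu\log(\epsilon^\top P_0\epsilon)$, uniformly over $t\in[0,\infty]$,*

$$\ell(t)=c_n+\{1+o_P(1)\}\Lambda(t)+o_P(\sqrt n).$$

*Proof.* Put $M_t=\tilde P_t-\tilde P_tW(W^\top\tilde P_tW)^{-1}W^\top\tilde P_t$. Since $\nu+q=N-1$,

$$\ell(t)=\nu\log\{(u+\epsilon)^\top M_t(u+\epsilon)\}+\Omega(t)+\log\det(W^\top\tilde P_tW).$$

The matrix $W^\top P_0W/n$ has a positive definite limit. By the bounds on $r_k$, the last term is $O_P(\log n)$ uniformly in $t$.

We have $0\preceq M_t\preceq\tilde P_t\preceq\Delta I$ and $u^\top M_tu=B$. The difference $\tilde P_t-M_t$ has rank $q$, and $\operatorname{tr}\tilde P_t=\operatorname{tr}P_0$. Conditionally on $(G_n,W)$, (C.1) and (C.2) therefore give

$$(u+\epsilon)^\top M_t(u+\epsilon)=\epsilon^\top P_0\epsilon+B+O_\prec(1+\sqrt B+\sqrt\Omega).$$

This holds uniformly in $t$. Indeed, with high probability $M_t$, $B$ and $\Omega$ are Lipschitz in $t/(1+t)$ with constant at most $n^C$. So it suffices to take a union bound over a grid of polynomial size, using $r=\log^2n$ in (C.1).

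Now $B\prec n$, $\Omega\prec n$ and $\epsilon^\top P_0\epsilon/n\to\sigma_0^2$. In particular $B\prec n\log\{1+B/(n\sigma_0^2)\}$. Taking logarithms gives

$$\ell=c_n+\{1+o_P(1)\}\Lambda+O_\prec(1+\sqrt\Lambda).$$

Finish with $\sqrt\Lambda\le n^{-1/4}\Lambda+n^{1/4}$. ∎

**Lemma C.2.** *Let $t=x/\sqrt n$. Uniformly for $x$ in compact subsets of $(0,\infty)$, in probability,*

$$W^\top P_tW/n\to\bar\Gamma,\qquad\hat\sigma^2(t)\to\sigma_0^2,\qquad B(t)=u^\top P_tu+o_P(\sqrt n),$$

*and*

$$\frac{\sqrt{nv}}{\sigma_0}\{\hat\tau(t)-\tau\}=S_n+\frac{e^\top P_tu}{\sigma_0\sqrt{nv}}+o_P(1).\tag{C.5}$$

*Here $S_n=(1,-\alpha^\top)\eta^\top\epsilon/(\sigma_0\sqrt{nv})$ converges in law to $\mathcal N(0,1)$.*

*Proof.* By (A.1), $u^\top P_tu$ and $\bar W^\top P_t\bar W$ are $O_P(\sqrt n)$. The matrix $\eta^\top H_t\eta$ increases with $t$, and by (A.3) it is $O_P(\sqrt n\log n)$. Also $\eta^\top\eta/n\to\bar\Gamma$. The first claim follows by Cauchy–Schwarz.

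Next,

$$W^\top P_t(u+\epsilon)=\eta^\top\epsilon+\bar W^\top P_tu+\eta^\top P_tu+(P_t\bar W-H_t\eta)^\top\epsilon .$$

Since $P_t^2\preceq P_t$ and $H_t^2\preceq H_t$, (C.1) and the grid argument make the last two terms $O_\prec(n^{1/4})$. The first row of $\bar\Gamma^{-1}$ is $(1,-\alpha^\top)/v$, which gives (C.5). Lyapunov's theorem, applied given $G_n$, yields the limit of $S_n$.

The same bounds give $W^\top P_tu=O_P(\sqrt n)$. Hence $\bar d\,B(t)=u^\top P_tu-O_P(1)$, and $\bar d\to1$. Finally, $\mathrm{RSS}(t)=\bar d\,(u+\epsilon)^\top M_t(u+\epsilon)$, which was expanded in Lemma C.1. ∎

### C.3 The two tails

The function $\Omega$ is nondecreasing, and $\bar d\,B$ is nonincreasing because $P_t$ is. Also $\bar d\le1$. For each fixed $M$, it follows that

$$\inf_{t\ge M/\sqrt n}\Lambda(t)\ge\Omega(M/\sqrt n),\qquad\inf_{t\le1/(M\sqrt n)}\Lambda(t)\ge\frac{u^\top P_{1/(M\sqrt n)}\,u}{\sigma_0^2}-o_P(\sqrt n).\tag{C.6}$$

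## D Proofs of the statistical results

### Proof of Theorem 4.1

The limits in (C.4) and Proposition 4.2(i) are locally uniform in $x$, by monotonicity and polarization. Lemmas C.1 and C.2 then give

$$\{\ell(x/\sqrt n)-c_n\}/\sqrt n\to\Psi(x)$$

locally uniformly in probability, with $\Psi$ as in (1). By (C.6), outside $[1/M,M]$ the left side is at least $cM-o_P(1)$.

The function $\Psi$ has the unique minimizer $x_*$, so $\sqrt n\,\hat t\to x_*$. Lemma C.2 gives the limit of $n\,\widehat{\mathrm{se}}^{\,2}$ and

$$T_n=S_n+\frac{a\langle e,u\rangle_\nabla}{x_*\sigma_0\sqrt v}+o_P(1)=S_n+\delta+o_P(1).\qquad∎$$

### Proof of Proposition 4.3

(a) The posterior density of $(\sigma^2,t)$ is proportional to the prior times $\exp\{-\ell(\sigma^2,t)/2\}$, where

$$\ell(\sigma^2,t)=\ell(t)+\nu(r-1-\log r),\qquad r=\hat\sigma^2(t)/\sigma^2 .$$

Fix a small $\zeta>0$ and let $\mathcal U=\{|\sqrt n\,t-x_*|\le\zeta,\ |\sigma^2-\sigma_0^2|\le\zeta\}$. By the preceding proof and Lemma C.2, there are $c,\zeta'>0$ such that, with high probability:

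- outside $\mathcal U$, we have $\ell(\sigma^2,t)\ge c_n+\sqrt n\{\Psi(x_*)+2c\}$;
- on $\{|\sqrt n\,t-x_*|\le\zeta',\ |\sigma^2-\hat\sigma^2(t)|\le n^{-1/2}\}$, we have $\ell(\sigma^2,t)\le c_n+\sqrt n\{\Psi(x_*)+c\}$.

The second set has prior mass at least $n^{-C}$. The posterior mass outside $\mathcal U$ is therefore at most $n^C\exp(-c\sqrt n/2)$.

Given $(\sigma^2,t)$, the posterior of $\tau$ is $\mathcal N(\hat\tau(t),\sigma^2[(W^\top P_tW)^{-1}]_{11})$. By Lemma C.2 and Proposition 4.2(i), on $\mathcal U$ this is within $C\zeta+o_P(1)$ of $\mathcal N(\hat\tau(\hat t),\widehat{\mathrm{se}}^{\,2})$ in total variation. Let $\zeta\to0$.

(b) Put $b_n=b_0(1-1/n)$. The prior on $\rho^2$ is proportional to $\exp(-b_n/\rho^2)$ times an inverse gamma density with scale $b_0/n$. The latter is proper and still gives the required mass $n^{-C}$.

Absorbing the first factor into the likelihood replaces $\mathrm{RSS}(t)$ by $\mathrm{RSS}(t)+2b_n/t$. This only increases $\ell$, so the tail bounds persist. For $x$ in compact sets it adds $2b_0/(\sigma_0^2x)$ to $\Psi$. The minimizer becomes $\{4\pi a(a\|u\|_\nabla^2+2b_0)\}^{1/2}/\sigma_0$. Repeat the argument of (a) at this point and use (C.5). ∎

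### Proof of Proposition 4.4

We know that $\Lambda(n^{-1/2})=O_P(\sqrt n)$. By Lemma C.1, it suffices to show that both bounds in (C.6), divided by $\sqrt n$, tend to infinity in probability as $n\to\infty$ and then $M\to\infty$.

For $t\ge1/n$,

$$t\,u^\top P_tu\ge\tfrac12\min(\mu_1,1/n)\,\|P_0u\|^2.\tag{D.1}$$

The right side has reciprocal $O_P(1)$, by (A.3) and because $u$ is not constant. This handles the second bound.

For the first, fix a large $A$ and take $m^2\sim A\sqrt n$. In each $m$-square $Q$, take a bump function equal to one on the central third, supported in the central two thirds, and with Lipschitz constant $Cm$. With high probability no edge joins two supports. Each bump has energy at most $C\,\Xi_Q$.

Assign each cell meeting the central sixth of $Q$ to the site nearest its center. With high probability all these sites lie in the central third. The sum of $K_z^{-3}$ over the cells assigned to one site is at most $C$. By Jensen's inequality, the bump has squared norm at least $c(n/m^2)\bar K_Q^{-3}$, where $\bar K_Q$ is the average of $K_z$ over these cells.

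Its Rayleigh quotient is thus at most $C\,\Xi_Q\bar K_Q^3\,m^2/n$. Let $\Theta$ be the average of $C\,\Xi_Q\bar K_Q^3$ over squares, so that $\mathbb E\Theta\le C$. At least half the quotients are at most $2\Theta m^2/n$. The min–max principle gives $\mathsf N(2\Theta m^2/n)\ge m^2/2-1$. By (C.3),

$$\Omega(M/\sqrt n)\ge cA\sqrt n-o_P(\sqrt n)\quad\text{whenever }M\ge3\Theta A .$$

This proves that $\sqrt n\,\hat t$ and its reciprocal are $O_P(1)$.

The expansion of $T_n$ now follows from Lemma C.2, and $\delta_n=O_P(1)$ from (A.1). If $u=c_0+c_1e$, then $e^\top P_{\hat t}u=u^\top P_{\hat t}u/c_1$, and (D.1) gives $1/\delta_n=O_P(1)$.

Any subsequential limit of $T_n$ then has the form $S_\infty+\delta_\infty$, with $S_\infty$ standard normal and $\delta_\infty>0$ almost surely. It is not standard normal, since $\mathbb E\arctan(S_\infty+\delta_\infty)>\mathbb E\arctan S_\infty$. ∎

### Proof of Theorem 5.1

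(a) Write $t=t_n$. Apply (A.1) to the indicator of site $i$, keeping only one edge at $i$ and its two endpoints. This gives $(P_t)_{ii}\ge1/(2+t)$. Given $G_n$, the matrix $\eta^\top P_t\eta$ has mean $\sum_i(P_t)_{ii}\Gamma(s_i)$, and its entries have variance $O(N)$. Also $\bar W^\top P_t\bar W=O_P(1/t)=o_P(\sqrt n)$. Hence $W^\top P_tW\succeq cnI$ with high probability.

Similarly $W^\top P_tu=O_P(t^{-1}+t^{-1/2})=o_P(\sqrt n)$. The imbalance therefore satisfies $l^\top u=o_P(n^{-1/2})$.

Since $l^\top Z=1$, we have $\|l\|\ge N^{-1/2}$. The matrix $H_t$ has nonnegative entries and unit row sums, so $P_tW$ has bounded entries and $\max_i|l_i|=O_P(1/n)$. Lyapunov's theorem, given $(G_n,W)$, shows that $l^\top\epsilon/(\sigma_0\|l\|)$ converges to $\mathcal N(0,1)$. Proposition 4.4 and Lemma C.2 give $\hat\sigma(\hat t)\to\sigma_0$. Since $\hat\tau(t)-\tau=l^\top u+l^\top\epsilon$, the first claim follows.

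If $t\to0$, then $\operatorname{tr}H_t=o_P(n)$ by (A.3). Thus $\|P_tW-\eta\|_F=o_P(\sqrt n)$ and $W^\top P_tW/n\to\bar\Gamma$. It follows that $n\|l\|^2\to(\bar\Gamma^{-1})_{11}=1/v$.

(b) By (C.5) and Proposition 4.2(i), $\{\hat\tau(2\hat t)-\tau\}/\widehat{\mathrm{se}}=S_n+\delta/2+o_P(1)$. Combine this with $T_n=S_n+\delta+o_P(1)$. ∎

## E Proof of Proposition 3.1

**Grids.** Take $K$ constant and let $\mathcal G$ be the uniformly shifted unit lattice. The two laws in Assumption 3.3 are then equal for large $n$.

**Contiguity for i.i.d. sites.** Let the sample size be $n_0\asymp n$, and let $Q_n^+$ be the square $Q_n$ doubled about its center. In $Q_n^+$, the sample is within total variation distance $\int_{Q_n^+}p\to0$ of a Poisson process with intensity $n_0p$. The likelihood ratio of that process to one with constant intensity $n_0p(y_n)$ has second moment

$$\exp\Big\{n_0\int_{Q_n^+}\frac{(p-p(y_n))^2}{p(y_n)}\Big\}=O(1),$$

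because $p$ is Lipschitz and the side is $O(n^{-1/4})$. This gives contiguity of the point patterns. It remains to check regularity, and that with high probability the part of the graph in $Q_n$ is determined by the points in $Q_n^+$. Both neighbor rules commute with translations, rotations and dilations.

**Voronoi maps.** Measure distance in units of $n^{-1/2}$. Let $r(y)$ be the least integer $r\ge30$ such that every point of $D$ within $r$ of $y$ has a site within $r/10$. A covering argument gives $\mathbb P\{r(y)>r\}\le C\exp(-cr^2)$.

Consider the Voronoi cells that come within distance $3$ of $y$. By convexity, each lies within $r(y)/10$ of its site. Their sites and the neighbors of those sites therefore lie within $r(y)$ of $y$. Almost surely they form a connected subgraph, which we take as $T(y)$. Let $K(y)$ be $r(y)$ plus the number of sites within $r(y)$ of $y$. Its moments are bounded.

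The same tail bound shows that adjacency is locally determined, and gives the moment condition for the Poisson–Delaunay graph. That graph is connected and isotropic, and is ergodic as a factor of a Poisson process. We take it as $\mathcal G$.

**Nearest-neighbor graphs.** Tile $D$ by boxes of side $b$, with $n_0b^2\max p\to k/4000$. Call a box *good* if every box of $D$ in the surrounding $9\times9$ block is occupied, and the surrounding $35\times35$ block holds at most $k$ sites. Good boxes have two properties.

1. The sites in the $9\times9$ block form a clique, since they are within $13b$ of each other.
2. Any edge that meets the box has an endpoint in, or adjacent to, that clique.

To prove the second, let $s'$ be among the $k$ nearest neighbors of $s$, and let the edge meet the box at $z$. If $|s-z|\le4b$, then $s$ is in the clique. Otherwise, move a distance $2b$ from $z$ toward $s$. The box reached contains a clique site closer to $s$ than $s'$ is, and that site is adjacent to $s$.

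Chernoff bounds on a well-separated subfamily show that any $j$ given boxes are all bad with probability at most $\gamma_k^{\,j}$, where $\gamma_k\to0$ as $k\to\infty$. For large $k$, the Peierls argument (Grimmett, 1999) then gives a connected set $\mathcal C$ of good boxes with the following property. For each $y$ and $r\le c/b$, except with probability $C\exp(-cr)$, the square of radius $r$ boxes about $y$ is enclosed within radius $2r$ by a *barrier*. A barrier is a circuit in $\mathcal C$, or an arc in $\mathcal C$ with both ends on $\partial D$. Indeed, by planar duality, failure requires a chain of $c2^jr$ bad boxes within $C2^jr$ boxes of $y$ for some $j\ge0$, and one sums over such chains.

The cliques of $\mathcal C$ lie in one component. By property 2, no other component can cross a barrier. Also, except with probability $C\exp(-cr^2)$, edges within $2r$ boxes of $y$ have length at most $Crb$, since a longer edge forces a nearby disc of radius $rb$ to contain at most $k+1$ sites.

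Take $r=\log^2n$. Outside an event of probability smaller than any power of $1/n$, the component of $\mathcal C$ is the largest, and both its edges and membership in it are determined within distance $n^{-1/3}$.

For Assumption 3.2, take the least $r$ above a fixed constant for which barriers exist at scales $r$ and $10r$ and the edge bound holds at scale $10r$. The first barrier puts a site of the largest component within $Cr$ boxes of $y$. Let $T(y)$ consist of the sites of that component inside the second barrier, their neighbors, and the cliques of that barrier. It is connected by property 2. Its radius in boxes and its size have bounded moments. On the exceptional event, take $T(y)=G_n$ and $K(y)=Cn$.

The same estimates apply to a homogeneous Poisson process in the plane. Its graph has a unique infinite component, containing a fraction $\vartheta_k>0$ of the points. By scale invariance, $\vartheta_k$ does not depend on the intensity. Let $\mathcal G$ be that component scaled to unit intensity, and let $n_0=\lceil n/\vartheta_k\rceil$. Assumption 3.3 follows from the contiguity above. Convergence of the normalized counting measure to $p$ follows from (B.1) and the moment bounds. ∎
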